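# A Near-Optimal Recovery Threshold for the Schatten-$p$ Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d\times d$ matrix of small rank $r$ has about $2rd$ degrees of freedom, yet nuclear norm minimization needs about $6rd$ Gaussian measurements to recover it. The Schatten-$p$ norm with $p<1$, which is the regularizer induced by weight decay in deep linear networks, does much better in experiments. Existing guarantees do not determine how much of the gap it closes. We show that it closes almost all of it. For every $p\le 2/3$, a fixed low-rank $d_1\times d_2$ matrix is recovered exactly and stably from $(1+0.3p^3)\,r(d_1+d_2)$ measurements, while recovery fails below $r(d_1+d_2-r)$. Thus a third layer lowers the sample complexity of a minimum-norm linear network from $6rd$ to at most $2.18rd$, and depth $L$ is optimal up to a factor $1+2.4/L^3$. When $d_1=o(d_2)$, we find the exact phase transition for every $p\le1$ and every spectrum. It shows that no finite depth removes the gap entirely.

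## 1 Introduction

Matrix sensing is the problem of learning a matrix $X_0\in\mathbb R^{d_1\times d_2}$ of rank $r$ from $n$ linear measurements $\mathcal A(X_0)=(\langle A_i,X_0\rangle)_{i\le n}$. In the standard model, the entries of the $A_i$ are independent standard Gaussians. A common estimator is
$$\min_X\ \|X\|_{S_p}\quad\text{subject to}\quad \mathcal A(X)=\mathcal A(X_0),\tag{1}$$
where $\|X\|_{S_p}$ is the $\ell_p$ quasi-norm of the singular values and $0<p\le1$. For $p=2/L$, problem (1) also describes the depth-$L$ linear network of least weight norm that fits the data (Shang, Liu, and Cheng 2016; Xu, Lin, and Zha 2017).

The convex case $p=1$ is well understood (Recht, Fazel, and Parrilo 2010; Oymak and Hassibi 2010; Donoho, Gavish, and Montanari 2013; Amelunxen et al. 2014). For square matrices of small rank, its threshold is three times the number of degrees of freedom. Rank minimization needs only one measurement more than that number (Eldar, Needell, and Plan 2012).

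Where a fixed $p<1$ lies between these two has remained open. In experiments, solvers for (1) outperform the nuclear norm, and some succeed close to the degrees-of-freedom bound (Mohan and Fazel 2012; Kümmerle and Sigl 2018). The available theory uses null space or restricted isometry conditions (Oymak et al. 2011; Zhang, Huang, and Zhang 2013; Chávez-Domínguez and Kutzarova 2015; Yue and So 2016). These give the order $r(d_1+d_2)$, with conditions that weaken as $p$ decreases. However, they require $\ker\mathcal A$ to avoid all matrices of rank $2r$, a set with about twice the relevant dimension. For sparse vectors, $\ell_p$ thresholds were studied by Wang, Xu, and Tang (2011) and Stojnic (2013). The former showed that $p<1$ can even be worse than $p=1$ for non-uniform recovery.

We obtain the following results.

(a) For every $p\le2/3$ and every aspect ratio, we locate the threshold of (1) for low-rank matrices within a factor $1+0.3p^3$ of the degrees-of-freedom bound (Theorem 1). Recovery is stable under noise.

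(b) It follows that minimum-norm linear networks of every depth $L\ge3$ come within $9\%$ of that bound, and the excess is $O(L^{-3})$ (Corollary 1).

(c) For $d_1=o(d_2)$, we determine the threshold exactly, for all $p\le 1$, all ranks and all spectra (Theorem 2). For every $p>0$, it can exceed the degrees of freedom by a constant factor (Corollary 2).

## 2 Notations and Background

Assume $d_1\le d_2$ and put $N=d_1+d_2$. Singular values $\sigma_j(\cdot)$ are listed in decreasing order, and $\|X\|_{S_p}^p=\sum_j\sigma_j(X)^p$. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the nuclear, Frobenius and operator norms. On vectors, $\|\cdot\|$ is the Euclidean norm. A $k\times k$ matrix is regarded as a $d_1\times d_2$ matrix by padding it with zeros. The matrix $G\in\mathbb R^{d_1\times d_2}$ has independent standard Gaussian entries.

The target $X_0$ is deterministic and has rank $r\ge1$. We set $x_j=\sigma_j(X_0)$ and $\kappa=x_1/x_r$.

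**Definition 1 (Recovery).** Problem (1) *recovers* $X_0$ if $X_0$ is its unique global minimizer. Equivalently, $\ker\mathcal A$ meets
$$\mathcal D=\{H:\ \|X_0+H\|_{S_p}\le\|X_0\|_{S_p}\}$$
only at $0$.

We use Gaussian concentration, the usual bounds on extreme singular values of Gaussian matrices, and the classical inequalities of von Neumann, Weyl, Mirsky and Hadamard. We also need the following results.

**Lemma 1.**

(i) (Gordon 1988) Let $\mathcal S$ be a compact set of matrices of Frobenius norm $\rho$. Let $z\in\mathbb R$ and $g\in\mathbb R^n$ be standard Gaussian, independent of $\mathcal A$ and $G$. Then $\min_{\mathcal S}\|\mathcal A(H)\|+\rho z$ stochastically dominates $\rho\|g\|-\max_{\mathcal S}\langle G,H\rangle$.

(ii) (Gordon 1988; Chandrasekaran et al. 2012) Let $w=\mathbb E\sup_{H\in\mathcal D\setminus\{0\}}\langle G,H\rangle/\|H\|_F$. If $w\le\sqrt{n-1}$, then $\mathcal D\cap\ker\mathcal A=\{0\}$ with probability at least $1-e^{-(\sqrt{n-1}-w)^2/2}$.

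(iii) (Amelunxen et al. 2014) Let $\Pi$ be the projection onto a closed convex cone $\mathcal C$. If $n\le\mathbb E\|\Pi(G)\|_F^2-\sqrt{8d_1d_2\log(4/\eta)}$, then $\mathcal C\cap\ker\mathcal A\ne\{0\}$ with probability at least $1-\eta$.

(iv) (Eaton 1989) If $q+k\le d$, a $q\times k$ block $B$ of a Haar orthogonal $d\times d$ matrix has density proportional to $\det(I-B^TB)^{(d-q-k-1)/2}$ on $\{B^TB\prec I\}$.

## 3 Near-Optimal Threshold for the Schatten-$p$ Norm

We first recall the two known endpoints, for $d_1=d_2=d$.

**Proposition 1 (Nuclear Norm;** Donoho, Gavish, and Montanari 2013; Amelunxen et al. 2014**).** For $p=1$, large $d$ and $r/d\to0$, recovery has a phase transition at $n=(6+o(1))rd$.

**Proposition 2 (Rank;** Eldar, Needell, and Plan 2012**).** If $n\ge r(2d-r)+1$, rank minimization recovers $X_0$ almost surely.

Our main result says that $p=2/3$ already behaves almost like the rank.

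**Theorem 1 (Near-Optimal Threshold).** For every $0<p\le2/3$ there is $c=c(p)>0$ with the following properties.

(a) Suppose that $r\log(\kappa N)\le cN$ and
$$n\ge(1+0.3p^3)\,r(d_1+d_2).$$
Then, with probability at least $1-e^{-crN}$,
$$\|\mathcal A(H)\|\ge c\sqrt{rN}\,\|H\|_F\qquad\text{for all }H\in\mathcal D.\tag{2}$$
In particular, (1) recovers $X_0$.

(b) If $n<r(d_1+d_2-r)$, then almost surely $X_0$ is not even a local minimizer of (1).

Inequality (2) also gives stability. Suppose we observe $y$ with $\|y-\mathcal A(X_0)\|\le\eta$. Then every minimizer of $\|X\|_{S_p}$ subject to $\|y-\mathcal A(X)\|\le\eta$ is within Frobenius distance $2\eta/(c\sqrt{rN})$ of $X_0$.

The proof takes exponential moments in Lemma 1(i), as Stojnic (2013) did for vectors. For vectors, the resulting moment splits over independent coordinates. For matrices, it involves the joint large deviations of the singular values of a spiked Gaussian matrix. Our main tool is a non-asymptotic bound on this moment.

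**Lemma 2.** Let $d_1\ge k+2$ and $R\ge N$. Let $M$ be a $k\times k$ diagonal matrix with diagonal entries in $[1,R]$, and let $R\ge s_1\ge\dots\ge s_k\ge0$. Then
$$\log\mathbb E\,e^{\sum_js_j\sigma_j(M+G)}\le\max_S\Big\{\tfrac12\|S\|_F^2+\operatorname{tr}(MS)+\tfrac N2\log\det(I+M^{-1}S)\Big\}+Ck^2\log R.$$
Here $S$ ranges over symmetric matrices with eigenvalues $s_1,\dots,s_k$, and $C$ is an absolute constant.

Large deviations of spiked eigenvalues are usually derived from the asymptotics of spherical integrals (Maïda 2007; Guionnet and Husson 2022). We also use these integrals, but we never evaluate them. Instead we compare two of them, by writing the spike as a product of two factors and changing only $k+1$ rows of each factor.

The constant in Theorem 1 comes from a deterministic inequality.

**Lemma 3.** For every $0<p\le2/3$ there are $\beta,\lambda>0$ and $1<\alpha<1+0.3p^3$ such that the following holds for all $k$ and $r$. Let $\xi_1\ge\dots\ge\xi_k\ge0$ have at most $r$ nonzero terms, and put $Z=\operatorname{diag}(\max\{\xi_j,1\})$. Then every $T\succeq0$ with $\operatorname{tr}T^p\le\sum_j\xi_j^p$ satisfies
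$$\log\det(I+\beta Z^{-1}T)+\lambda\Big(\operatorname{tr}(ZT)-\tfrac12\|T\|_F^2-\tfrac12\|\xi\|^2\Big)\le\alpha r\log(1+\beta).\tag{3}$$

All proofs are given in the Supplementary Material. Taking $p=2/L$ turns Theorem 1 into a statement about networks.

**Corollary 1 (Deep Linear Networks).** Let $L\ge3$, let all hidden widths be at least $r$, and suppose $r\log(\kappa N)\le cN$, where $c=c(2/L)$. If $n\ge(1+2.4/L^3)rN$, then with probability at least $1-e^{-crN}$ every global solution of
$$\min\ \sum_{l=1}^L\|W_l\|_F^2\quad\text{subject to}\quad\mathcal A(W_1\cdots W_L)=\mathcal A(X_0)$$
satisfies $W_1\cdots W_L=X_0$.

The widths may be arbitrarily large, so the rank need not be known. For square matrices of small rank and networks of full width, the thresholds are as follows.

| Depth | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Threshold for $n/(rd)$ | $6$ | in $[2,\,2.18]$ | in $[2,\,2.08]$ | in $[2,\,2.04]$ |

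## 4 Exact Threshold for Wide Matrices

When one side of the matrix is much longer than the other, the threshold can be computed exactly. For $x=(x_1,\dots,x_{d_1})$, define
$$\delta_p(x)=\sup\left\{\frac{(\sum_ib_i)^2}{\|a-x\|^2+\|b\|^2}:\ a,b\in\mathbb R_+^{d_1},\ b\ne0,\ \sum_i(a_i^2+b_i^2)^{p/2}\le\sum_ix_i^p\right\}.\tag{4}$$

**Theorem 2 (Exact Phase Transition).** Fix $0<p\le1$ and $\varepsilon>0$. Consider any sequence of targets with $d_1/d_2\to0$. The probability of recovery tends to $1$ if $n\ge(1+\varepsilon)\delta_p(x)d_2$, and tends to $0$ if $n\le(1-\varepsilon)\delta_p(x)d_2$.

There is no restriction here on the rank or the condition number. In this regime the number of degrees of freedom is $(1+o(1))rd_2$. Hence the next bound, applied with large $r$, shows that the factor $1+0.3p^3$ in Theorem 1 cannot be replaced by $1+o(1)$ for any fixed $p$.

**Corollary 2.** If $d_1\ge2r$ and $x_1=\dots=x_r$, then $\delta_p(x)\ge\big(1+2(p/9)^{2/p}\big)r-1$.

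## 5 Conclusions

For $p\le2/3$, Schatten-$p$ minimization recovers a low-rank matrix from barely more Gaussian measurements than the matrix has parameters. Almost all of the benefit of depth for minimum-norm matrix sensing is therefore obtained at depth three. For wide matrices we have found the exact threshold. We have not determined the exact constant when $d_1$ and $d_2$ are comparable, and in that case our upper bound does not cover $2/3<p<1$ or ranks proportional to $N$. The results concern global minimizers and make no claim about the time needed to find them.

---

# Supplementary Material

## Proofs

### Proof of Lemma 2

Let $U\in\mathbb R^{d_1\times k}$ and $V\in\mathbb R^{d_2\times k}$ be independent and uniformly distributed among matrices with orthonormal columns. For a $k\times k$ matrix $\Gamma\succ0$, put
$$I_\Gamma(Y)=\mathbb E_{U,V}\,e^{\langle Y,U\Gamma V^T\rangle}.$$
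If $F\ge0$ depends only on singular values, shifting the Gaussian density gives
$$\mathbb E[F(G)I_\Gamma(G)]=e^{\|\Gamma\|_F^2/2}\,\mathbb EF(\Gamma+G).\tag{5}$$

**Step 1: factorizing the spike.** By invariance, take $Y$ block diagonal, with blocks $Y_1=\operatorname{diag}(\sigma_1(Y),\dots,\sigma_{k+1}(Y))$ and $Y_2$. Write $U\Gamma V^T=PQ^T$ with $P=U\Gamma^{1/2}$ and $Q=V\Gamma^{1/2}$. Let $P_1,Q_1$ be the first $k+1$ rows of the factors, and let $P_2,Q_2$ be the remaining rows. Then
$$\langle Y,PQ^T\rangle=\langle Y_1,P_1Q_1^T\rangle+\langle Y_2,P_2Q_2^T\rangle.$$

Put $C_1=P_2^TP_2$ and $C_2=Q_2^TQ_2$. The exponent in Lemma 1(iv) vanishes for $q=d-k-1$. Hence $(P_2,Q_2)$ is uniform on $\{C_1,C_2\preceq\Gamma\}$. This set has volume $v(\det\Gamma)^\nu$, where $\nu=N/2-k-1$ and $v$ does not depend on $\Gamma$. Conditionally on $(P_2,Q_2)$,
$$P_1=O_1(\Gamma-C_1)^{1/2},\qquad Q_1=O_2(\Gamma-C_2)^{1/2},$$
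where $O_1,O_2$ are independent uniform $(k+1)\times k$ matrices with orthonormal columns.

For $D_1,D_2\succeq0$, von Neumann's inequality gives
$$\Phi(D_1,D_2):=\max_{O_1,O_2}\langle Y_1,O_1D_1^{1/2}D_2^{1/2}O_2^T\rangle=\sum_{j\le k}\sigma_j(Y)\,\sigma_j(D_1^{1/2}D_2^{1/2}).$$
The function $\Phi$ is nondecreasing in each argument for the semidefinite order. Replace the average over $O_1,O_2$ by this maximum, and define
$$J_\Gamma(Y)=\frac1{v(\det\Gamma)^\nu}\int_{C_1,C_2\preceq\Gamma}e^{\langle Y_2,P_2Q_2^T\rangle+\Phi(\Gamma-C_1,\Gamma-C_2)}\,dP_2\,dQ_2.$$
Clearly $I_\Gamma\le J_\Gamma$.

For a converse, suppose $\|\Gamma\|\le3R$, and let $\epsilon=(1+3kR\|Y\|)^{-1}$. By volumetric covering and invariance, $O_1$ and $O_2$ are both within operator distance $\epsilon$ of a maximizing pair with probability at least $(\epsilon/3)^{2(k+1)^2}$. On that event the inner product is at least $\Phi-2$. Thus $J_\Gamma(Y)\le(R(1+\|Y\|))^{Ck^2}I_\Gamma(Y)$. By (5) and the moment bound $(\mathbb E\|G\|^m)^{1/m}\le C(\sqrt N+\sqrt m)$, after enlarging $C$,
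$$\mathbb EJ_\Gamma(G)\le R^{Ck^2}e^{\|\Gamma\|_F^2/2}.\tag{6}$$

**Step 2: enlarging both factors.** We claim that for all $D_1,D_2\succeq0$ there is a symmetric $S$ with eigenvalues $s_1,\dots,s_k$ such that
$$\Phi(D_1+S,D_2+S)\ge\Phi(D_1,D_2)+\sum_js_j\sigma_j(Y).\tag{7}$$

Let $\mu_j=\sigma_j(D_1^{1/2}D_2^{1/2})$. The singular value decomposition provides $k\times k$ matrices $A,B$ with $A^TA=D_1$, $B^TB=D_2$ and $AB^T=\operatorname{diag}(\mu)$. The matrix $B^TA$ also has the real eigenvalues $\mu_j$. So in some orthonormal basis it is triangular, with diagonal $\mu_1,\dots,\mu_k$. Let $S$ equal $\operatorname{diag}(s)$ in that basis, and consider
$$\begin{pmatrix}A\\S^{1/2}\end{pmatrix}\begin{pmatrix}B\\S^{1/2}\end{pmatrix}^T.$$
Apart from zeros, its singular values are those of $(D_1+S)^{1/2}(D_2+S)^{1/2}$. Apart from zeros, its eigenvalues are those of $B^TA+S$, namely $\mu_j+s_j$. By Weyl's inequality, the partial sums of the singular values dominate those of the eigenvalues. Summation by parts against the decreasing weights $\sigma_j(Y)$ proves (7).

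**Step 3: comparing the integrals.** Take an $R^{-2}$-net, in operator norm, of the symmetric matrices with eigenvalues $s$. It can be chosen inside that set, with at most $(3R^3)^{k^2}$ elements. Let $\mathcal N$ consist of the matrices $M+S'+R^{-2}I$ with $S'$ in the net. Every $\Gamma\in\mathcal N$ has $\|\Gamma\|\le 3R$, and for every admissible $S$ some $\Gamma\in\mathcal N$ satisfies $\Gamma\succeq M+S$.

At each point of the integral defining $J_M$, apply (7) with $D_i=M-C_i$, and then use monotonicity of $\Phi$. This gives
$$e^{\sum_js_j\sigma_j(Y)}I_M(Y)\le\sum_{\Gamma\in\mathcal N}\Big(\frac{\det\Gamma}{\det M}\Big)^\nu J_\Gamma(Y).$$
Set $Y=G$ and take expectations. By (5), (6) and $\det\Gamma\ge\det M$,
$$\mathbb E\,e^{\sum_js_j\sigma_j(M+G)}\le R^{Ck^2}\max_{\Gamma\in\mathcal N}\Big(\frac{\det\Gamma}{\det M}\Big)^{N/2}e^{(\|\Gamma\|_F^2-\|M\|_F^2)/2}.$$
Since $M\succeq I$ and $R\ge N$, removing $R^{-2}I$ from $\Gamma$ changes the logarithm of the right side by $O(k)$. The lemma follows. ∎

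### Proof of Lemma 3

Put $\gamma=1/p-1/2\ge1$. The parameters are chosen as follows.

- If $p<2/3$, choose $\theta\in(0,1)$ with $-\log(1-\theta)=\gamma\theta$, and put $\beta=\theta/(1-\theta)$ and $\lambda=\theta$. Then $\lambda\gamma=\log(1+\beta)$.
- If $p=2/3$, take $\lambda=\beta$ small. Then $\lambda\gamma/\log(1+\beta)$ is as close to $1$ as we wish.

In both cases it suffices to bound the left side of (3) by $\lambda\gamma r(1+\frac{75}{256}p^3)$, because $75/256<0.3$.

**Step 1: a scalar inequality.** For $t\ge0$, $0\le w\le1$ and $\hat t=\max\{t,1\}$, we claim that
$$\frac{\log(1+\beta tw)}\lambda+t(2-w)-\frac{t^2}2-\frac{t^p}p\le\gamma-1+2\hat t-\frac{\hat t^2}2-\frac{\hat t^p}p.\tag{8}$$
The right side is $0$ when $t\le1$.

If $p=2/3$, the first term is at most $tw$. This proves (8) for $t\ge1$. For $t\le1$, we also use the AM–GM inequality $2t\le\frac12t^2+\frac32t^{2/3}$.

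Now let $p<2/3$. For $t\ge1$, inequality (8) follows from the tangent bound $\log(1+\beta tw)\le\log(1+\beta)+\theta(tw-1)$. For $t\le1$, the left side of (8) has $w$-derivative $t[(1-\theta+\theta tw)^{-1}-1]\ge0$. So it is at most
$$f(t)=\theta^{-1}\log(1+\beta t)+t-t^2/2-t^p/p.$$
We have $f(0)=f(1)=0$ and
$$(1-\theta+\theta t)f'(t)=-(1-\theta)(t^{p-1}-1)+(1-t^p)+(1-\theta)(t^p-t)+\theta(t-t^2).$$
Divided by $\log(1/t)$, the right side becomes
$$-(1-\theta)\int_{p-1}^0t^u\,du+\int_0^pt^u\,du+(1-\theta)\int_p^1t^u\,du+\theta\int_1^2t^u\,du,$$
which is increasing in $t\in(0,1)$. Hence $f'$ changes sign only from negative to positive, and $f\le0$ on $[0,1]$. This proves (8).

**Step 2: reduction to eigenvalues.** Let $t_1\ge\dots\ge t_k$ be the eigenvalues of $T$, with orthonormal eigenvectors $e_j$. Put $w_j=e_j^TZ^{-1}e_j\in(0,1]$ and $z_j=\max\{\xi_j,1\}$. Hadamard's inequality, applied to $I+\beta T^{1/2}Z^{-1}T^{1/2}$, gives
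$$\log\det(I+\beta Z^{-1}T)\le\sum_j\log(1+\beta t_jw_j).$$
The function $z+1/z-2$ is nonnegative and increasing on $[1,\infty)$. So von Neumann's inequality gives
$$\operatorname{tr}(ZT)-\sum_jt_j(2-w_j)=\operatorname{tr}\big((Z+Z^{-1}-2I)T\big)\le\sum_j\hat t_j(z_j+1/z_j-2).$$

Divide the left side of (3) by $\lambda$, add the nonnegative quantity $\sum_j(\xi_j^p-t_j^p)/p$, and apply (8). The function $\xi^p/p-\xi^2/2$ increases from $0$ to $\gamma$ on $[0,1]$. We therefore obtain the upper bound
$$\sum_{j:\,\xi_j>0}\big(\gamma+\phi(\hat t_j,z_j)\big)+\sum_{j:\,\xi_j=0}\phi(\hat t_j,1),\tag{9}$$
where, for $t,z\ge1$,
$$\phi(t,z)=\frac{t-z}z-\frac{(z-t)^2}2+\frac{z^p-t^p}p=\int_t^z\Big[\frac{u^p-1}u-(z-u)\Big(1-\frac1{uz}\Big)\Big]du.$$

**Step 3: bounding $\phi$.** If $t\ge z$, the integrand is nonnegative on $[z,t]$, so $\phi(t,z)\le0$. In particular, the second sum in (9) is nonpositive.

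Suppose $t<z$, and write $u=v^3\in[1,z]$. By AM–GM,
$$v+v^{-1}+v^{-3}=(v/2+v^{-1})+(v/2+v^{-3})\ge\sqrt2+4\cdot6^{-3/4}>12/5.$$
Since $(u^p-1)/p$ is nondecreasing in $p$,
$$\frac{u^p-1}p\le\frac32(v^2-1)\le\frac58(v^2-1)(v+v^{-1}+v^{-3})=\frac58\Big(u-\frac1u\Big).$$
Thus $(u^p-1)/u\le\frac{5p}8(1-\frac1{uz})$, and the integrand is at most $(\frac{5p}8-(z-u))_+$. It follows that $\phi\le25p^2/128$.

Hence (9) is at most $r(\gamma+25p^2/128)$. Since $1/\gamma\le3p/2$, this is at most $\gamma r(1+\frac{75}{256}p^3)$. ∎

### Proof of Theorem 1

Let $\mathcal T$ be the tangent space at $X_0$ to the manifold of rank-$r$ matrices. Its dimension is $r(N-r)$.

**Part (b).** On this manifold, $\|\cdot\|_{S_p}^p$ is smooth and has a nonzero differential at $X_0$. If $n<\dim\mathcal T$, this differential and the $n$ measurements are almost surely linearly independent on $\mathcal T$. Then $X\mapsto(\mathcal A(X),\|X\|_{S_p}^p)$ is a submersion at $X_0$. So there are feasible points arbitrarily near $X_0$ with smaller objective.

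**Part (a).** Take $\alpha,\beta,\lambda$ from Lemma 3, put $\theta=\beta/(1+\beta)$, and fix $\alpha<\alpha'<1+0.3p^3$. Let $K$ be a large integer depending only on $p$, and put $k=(K+1)r$. Constants $C,C_0,c_1$ depend on $p$ but not on $K$. We choose $c$ last. The hypothesis then makes $N$ as large, and $k^2\log(\kappa N)/(rN)$ as small, as we need.

We may assume $d_1\ge k+2$. Otherwise, add zero rows to $X_0$ and independent Gaussian rows to the $A_i$. Inequality (2) for the enlarged problem implies (2) for the original one, and $N$ grows by at most $k+2$, so $n\ge\alpha'rN$ still holds. By discarding measurements, we may also assume $n=\lceil\alpha'rN\rceil$.

For $H\in\mathcal D$, write $X=X_0+H$, $h=\|H\|_F$ and $s_j=\sigma_j(X)$. Let $X_{[m]}$ be the rank-$m$ truncated SVD of $X$. We have $h\le2\|X_0\|_{S_p}\le 2r^{1/p}x_1$ and
$$\sum_{j>r}s_j^p\le\sum_{j\le r}(x_j^p-s_j^p).\tag{10}$$

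**Step 1: very small perturbations.** Suppose $h\le x_r/4$. Since $s_j\ge x_j-h$, the right side of (10) is at most $rhx_r^{p-1}$. Thus
$$\|X-X_{[r]}\|_F\le h\,r^{1/p}(h/x_r)^{(1-p)/p}.$$
Also $\|X-X_{[r]}\|_F\le h$, so $\|X_{[r]}-X_0\|_F\le2h$.

In the singular bases of $X_0$, the leading $r\times r$ block of $X_{[r]}$ has an inverse of norm at most $2/x_r$. Its Schur complement vanishes, so the lower right block of $X_{[r]}$ has Frobenius norm at most $8h^2/x_r$. Consequently, for a suitable $C$,
$$h\le x_rN^{-C}\quad\Longrightarrow\quad\operatorname{dist}(H,\mathcal T)\le h/N^2.$$

With probability at least $1-2e^{-c_1rN}$, the map $\mathcal A$ has norm at most $3N$, and its least singular value on $\mathcal T$ is at least $\frac12(\sqrt{\alpha'}-1)\sqrt{rN}$. On this event, (2) holds for all such $H$.

**Step 2: one shell.** Put $\rho^2=n/(1-\theta)$. The remaining range $x_rN^{-C}\le h\le2r^{1/p}x_1$ is covered by at most $C\rho^2\log(\kappa N)\le CN^2$ intervals whose endpoints have ratio $\sqrt{1+\rho^{-2}}$.

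Fix one interval, and rescale $X_0$ so that it becomes $\rho^2\le h^2\le\rho^2+1$. After rescaling, $x_1\le\kappa N^C$. Let $\mathcal S$ be the set of matrices $\rho H/h$ with $H\in\mathcal D$ in this shell. We may assume that it is nonempty.

Lemma 1(i), applied to the decreasing function $u\mapsto e^{-\theta u}$, gives
$$e^{\theta^2\rho^2/2}\,\mathbb Ee^{-\theta\min_{\mathcal S}\|\mathcal A(H)\|}\le\mathbb Ee^{-\theta\rho\|g\|}\ \mathbb Ee^{\theta\max_{\mathcal S}\langle G,H\rangle}.$$
Rescaling $g$ by $\sqrt{1-\theta}$ in the Gaussian integral shows that
$$\mathbb Ee^{-\theta\rho\|g\|}=(1-\theta)^{n/2}e^{-\theta n/2}\,\mathbb Ee^{\theta(\|g\|-\sqrt n)^2/2}.$$
The last expectation is at most $C$, by concentration and $\theta<1$. Since $\theta n+\theta^2\rho^2=\theta\rho^2$, we obtain
$$\mathbb Ee^{-\theta\min_{\mathcal S}\|\mathcal A(H)\|}\le C(1+\beta)^{-n/2}\,\mathbb Ee^\Xi,\tag{11}$$
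where
$$\Xi=\max\Big\{\theta\langle G,H\rangle-\tfrac\theta2\|H\|_F^2:\ H\in\mathcal D,\ \|H\|_F^2\le\rho^2+1\Big\}\ge0.$$

**Step 3: reduction to finitely many spectra.** By (10) and the inequalities of Hölder and Mirsky,
$$\sum_{j>r}s_j^p\le\sum_{j\le r}|x_j-s_j|^p\le r^{1-p/2}h^p.$$
Hence $s_k\le K^{-1/p}h/\sqrt r$. Since $p\le2/3$, it follows that
$$\|X-X_{[k]}\|_*\le K^{-1/2}\sqrt r\,h,\qquad\|X-X_{[k]}\|_F\le K^{-1/2}h.\tag{12}$$
The same estimate with $K=1$ gives $\|H\|_*\le5\sqrt r\,h$, because $X_{[2r]}-X_0$ has rank at most $3r$.

Let
$$\Omega=\max\{\langle G,B\rangle:\ \|B\|_F\le1,\ \|B\|_*\le\sqrt r\}.$$
Then $\Xi\le C\sqrt{rN}\,\Omega$. The variable $\Omega$ is 1-Lipschitz in $G$, with mean at most $\sqrt{2rN}$. So, for large $C_0$, the event $\Omega>C_0\sqrt{rN}$ contributes at most $1$ to $\mathbb Ee^\Xi$.

Outside this event, replace $X$ by $X_{[k]}$ and round its singular values down to multiples of $1/N$. This does not increase $\|X\|_{S_p}$. By (12), it changes the objective in $\Xi$ by at most $CK^{-1/2}rN$. There are at most $(\kappa N)^{Ck}$ possible rounded spectra $s\in\mathbb R^k$, and each satisfies $\sum_js_j^p\le\sum_jx_j^p$.

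**Step 4: one spectrum.** If $X$ has spectrum $s$, von Neumann's inequality bounds $\theta\langle G,X-X_0\rangle-\frac\theta2\|X-X_0\|_F^2$ by
$$\Xi_s=\theta\sum_js_j\sigma_j(X_0+G)-\tfrac\theta2\|s\|^2-\tfrac\theta2\|X_0\|_F^2-\theta\langle G,X_0\rangle.$$
Absorbing the last term into the Gaussian density gives
$$\mathbb Ee^{\Xi_s}=e^{-\frac\theta2\|s\|^2-\frac{\theta(1-\theta)}2\|X_0\|_F^2}\ \mathbb E\,e^{\sum_j\theta s_j\sigma_j((1-\theta)X_0+G)}.$$

Define $\tau>0$ by $\theta(1-\theta)\tau^2=\lambda N/2$. Put $\xi_j=x_j/\tau$ for $j\le k$, and let $Z$ be as in Lemma 3. The map $M\mapsto\mathbb E\exp\sum_j\theta s_j\sigma_j(M+G)$ is convex and orthogonally invariant, so it is nondecreasing in each singular value of $M$. For an upper bound, we may therefore replace $(1-\theta)X_0$ by $M=(1-\theta)\tau Z$. For large $N$, we have $M\succeq I$.

Apply Lemma 2 with weights $\theta s_j$ and $R=(\kappa N)^C$, and write its matrix $S$ as $\theta\tau T$. Then $T$ has eigenvalues $s_j/\tau$, and
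$$\log\mathbb Ee^{\Xi_s}\le\frac N2\max_T\Big\{\log\det(I+\beta Z^{-1}T)+\lambda\Big(\operatorname{tr}(ZT)-\tfrac12\|T\|_F^2-\tfrac12\|\xi\|^2\Big)\Big\}+Ck^2\log(\kappa N).$$
Since $\operatorname{tr}T^p\le\sum_j\xi_j^p$, Lemma 3 bounds the maximum by $\alpha r\log(1+\beta)$.

**Step 5: conclusion.** Sum over the rounded spectra and substitute into (11):
$$\log\mathbb Ee^{-\theta\min_{\mathcal S}\|\mathcal A(H)\|}\le-\tfrac12(\alpha'-\alpha)rN\log(1+\beta)+CK^{-1/2}rN+Ck^2\log(\kappa N).$$
Choose $K$ large and then $c$ small, so that the right side is at most $-2c_2rN$ for some $c_2=c_2(p)>0$. By Markov's inequality, $\theta\min_{\mathcal S}\|\mathcal A(H)\|\ge c_2rN$ except with probability $e^{-c_2rN}$. Since $\rho\le C\sqrt{rN}$, this gives (2) on the shell. A union bound over the shells, together with Step 1, completes the proof. ∎

### Proof of Corollary 1

We use the following result of Xu, Lin, and Zha (2017), obtained independently by Shang, Liu, and Cheng (2016). Every factorization $X=W_1\cdots W_L$ satisfies
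$$\sum_l\|W_l\|_F^2\ge L\|X\|_{S_{2/L}}^{2/L},$$
and equality is attainable when all inner dimensions are at least $\operatorname{rank}X$.

So the product $X$ of any optimal network satisfies $\|X\|_{S_{2/L}}\le\|X_0\|_{S_{2/L}}$ and $\mathcal A(X-X_0)=0$. Theorem 1 with $p=2/L$ gives $X=X_0$. ∎

### Proof of Theorem 2

Write $\delta=\delta_p(x)$, and assume by invariance that $X_0=[\operatorname{diag}(x),0]$. In (4), take $b_i=\epsilon$ and $a_i=\sqrt{x_i^2-\epsilon^2}$ for $i\le r$, and zeros elsewhere. Letting $\epsilon\to0$ shows that $\delta\ge r$.

**Success.** Write $G=[G_1,G_2]$, where $G_1$ has $r$ columns, and put $B=[0,G_2]/\|G_2\|$. Since $X_0B^T=0$, for every $\tau>0$ we have $\sigma_i(X_0+\tau B)\le\sqrt{x_i^2+\tau^2}$.

Let $H\in\mathcal D\setminus\{0\}$ and $s_i=\sigma_i(X_0+H)$. Put
$$(a_i,b_i)=\frac{s_i\,(x_i,\tau)}{\sqrt{x_i^2+\tau^2}}.$$
This pair satisfies the inequality constraint in (4). By von Neumann's inequality,
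$$\begin{aligned}2\tau\langle B,H\rangle-\|H\|_F^2&\le\sum_i\Big(2s_i\sqrt{x_i^2+\tau^2}-s_i^2-x_i^2\Big)\\&=2\tau\sum_ib_i-\|a-x\|^2-\|b\|^2\ \le\ \tau^2\delta.\end{aligned}$$
Choosing $\tau=\|H\|_F/\sqrt\delta$ gives $\langle B,H\rangle\le\sqrt\delta\,\|H\|_F$. The quantity $w$ in Lemma 1(ii) therefore satisfies
$$w\le\mathbb E\|G_1\|_F+\sqrt\delta\,\mathbb E\|G_2\|\le\sqrt{rd_1}+\sqrt\delta(\sqrt{d_1}+\sqrt{d_2})=(1+o(1))\sqrt{\delta d_2}.$$
This proves the first assertion.

**Failure.** Choose $(a,b)$ in (4) with ratio at least $(1-\varepsilon/2)\delta$. Let $\mathcal K$ be the set of matrices $[\operatorname{diag}(a-x),B]$, where $B\in\mathbb R^{d_1\times(d_2-d_1)}$ and row $i$ of $B$ has norm at most $b_i$. For $X\in X_0+\mathcal K$, concavity of $u^{p/2}$ gives
$$\|X\|_{S_p}^p=\operatorname{tr}(XX^T)^{p/2}\le\sum_i(a_i^2+b_i^2)^{p/2}\le\|X_0\|_{S_p}^p.$$
So $\mathcal K\subset\mathcal D$. The set $\mathcal K$ is compact and convex. It excludes $0$, because $b\ne0$ forces $a\ne x$. Hence it generates a closed convex cone $\mathcal C$.

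Give row $i$ of $B$ the norm $b_i$, and align it with the corresponding part $g_i$ of row $i$ of $G$. This shows that
$$\mathbb E\|\Pi(G)\|_F^2\ge\frac{(\sum_ib_i\,\mathbb E\|g_i\|)^2}{\|a-x\|^2+\|b\|^2}\ge(1-\varepsilon/2)\,\delta\,(d_2-d_1-1).$$
Since $\sqrt{d_1d_2}=o(\delta d_2)$, Lemma 1(iii) implies that $\ker\mathcal A$ meets $\mathcal C$ nontrivially with probability tending to one. It then meets $\mathcal K$, and recovery fails. ∎

### Proof of Corollary 2

The quantity $\delta_p$ is invariant under scaling, so take $x_1=\dots=x_r=u$ with $u^p=9/p$. Put $y=u-2/u$ and $m=\lfloor18r/u^2\rfloor\le r$. Set $a_i=\sqrt{y^2-1}$ for $i\le r$ and $b_i=1$ for $i\le r+m$, with zeros elsewhere.

Concavity gives $y^p\le u^p-18/u^2$. Hence $ry^p+m\le ru^p$, and $(a,b)$ is feasible in (4). Also $0\le u-a_i\le4/u$ for $i\le r$. Therefore
$$\delta_p(x)\ge\frac{(r+m)^2}{r+m+16r/u^2}\ge r+m-\frac{16r}{u^2}\ge r-1+\frac{2r}{u^2}.$$
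Since $u^{-2}=(p/9)^{2/p}$, this is the claimed bound. ∎
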